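# Least multivariate Chebyshev polynomials on sets star-shaped with respect to a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E_n(\Omega)$ be the least uniform norm on $\Omega\subset\mathbb R^d$ of a polynomial of degree $n$ whose top-degree coefficients add up to $1$, and let $\tau=\lim E_n^{1/n}$. On the diagonally-determined sets of Dressler et al. with nondegenerate diagonal, the Widom factor $W_n=E_n/\tau^n$ equals $2$ in every degree and dimension. We ask how much of this survives on compact sets that are star-shaped with respect to a ball. On each such set, $W_n=O(n^{d-1}(\log n)^{2d+3})$. The exponent $d-1$ is optimal: for every $d\ge2$ and $\varepsilon>0$ we construct such a set, with $C^1$ boundary, diagonal $[-1,1]$ and $\tau=1/2$, for which $W_n\ge n^{d-1-\varepsilon}$ infinitely often. A variant has $C^\infty$ boundary and unbounded Widom factors.

## 1. Introduction

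The monic polynomial of degree $n$ with the least uniform norm on $[-1,1]$ is $2^{1-n}T_n$, where $T_n(\cos\theta)=\cos n\theta$. Its norm is twice the $n$th power of the capacity of the interval.

Dressler, Foucart, Joldes, de Klerk, Lasserre and Xu [6] studied a multivariate version of this fact. Let $\Pi_n^*$ consist of the polynomials of degree $n$ in $d$ variables whose coefficients of degree $n$ add up to $1$, and put
$$E_n(\Omega)=\inf\{\|P\|_\Omega:P\in\Pi_n^*\},\qquad \operatorname{diag}(\Omega)=\{t\in\mathbb R:t\mathbf 1\in\Omega\},$$
where $\mathbf 1=(1,\dots,1)$ and $\|\cdot\|_\Omega$ is the uniform norm. They call $\Omega$ *diagonally-determined* if its diagonal is an interval $[a,b]$ and some linear form with value $1$ at $\mathbf 1$ maps $\Omega$ into $[a,b]$. For such sets they prove
$$E_n(\Omega)=2\Big(\frac{b-a}4\Big)^n. \tag{1.1}$$
Thus the diagonal fixes the exponential rate, and the remaining factor depends on neither $n$ nor $d$. This remaining factor makes sense much more generally.

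**Definition 1.1.** For compact $\Omega$, let $\tau(\Omega)=\lim_n E_n(\Omega)^{1/n}$. If $\tau(\Omega)>0$, the *Widom factors* of $\Omega$ are
$$W_n(\Omega)=E_n(\Omega)/\tau(\Omega)^n.$$

The limit exists because $E_{n+n'}\le E_nE_{n'}$. For $\Omega\subset\mathbb R^d$ one has $W_n\ge2$, as in one variable [13]. Indeed, if $P\in\Pi_n^*$ is real and has norm $E$, then $2(E/2)^jT_j(P/E)\in\Pi^*_{nj}$, so $\tau^n\le E/2$.

For $d=1$, Widom factors are bounded on every finite union of nondegenerate intervals [14], and on much more general sets [4, 7]. They can be unbounded on Cantor sets [8]. For convex bodies in $\mathbb R^d$ they equal $2$, by the supporting hyperplane method of Rivlin and Shapiro [12] and of Révész and Sarantopoulos [11]. Alpan, Bayraktar and Levenberg [1] introduced differently normalized Widom factors in several complex variables and proved universal lower bounds for them. We know of no earlier result on the optimal growth for non-convex domains in several variables.

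### Contribution

We determine the optimal growth exponent for compact sets that are star-shaped with respect to a ball. On every such set,
$$W_n\le C\,n^{d-1}(\log n)^{2d+3}\qquad(n\ge2),$$
with $C$ depending on the set. Conversely, for $d\ge2$ and $\varepsilon>0$, there is such a set with $C^1$ boundary for which (1.1) gives the right exponential rate, while $W_n\ge n^{d-1-\varepsilon}$ for infinitely many $n$. Even a $C^\infty$ boundary does not make the Widom factors bounded. In particular, the independence of the dimension in (1.1) is lost on this class.

### Organization of this paper

Section 2 introduces the class of sets, and Section 3 shows how to obtain polynomials from plurisubharmonic functions. The examples are constructed in Section 4; see Theorem 4.1. In Section 5 we use the dual problem to prove the upper bound; see Theorem 5.1. Section 6 lists some open questions.

## 2. Sets star-shaped with respect to a ball

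We use the coordinates $z=(x,y)$, where $x=x_1$ and $y_i=x_{i+1}-x_1$ for $1\le i\le d-1$. The diagonal line becomes $\{y=0\}$, and $\Pi_n^*$ consists of the polynomials of degree $n$ in which $x^n$ has coefficient $1$. Note that $E_n$ is translation invariant.

We also allow complex coefficients and compact subsets of $\mathbb C^d$. Taking real parts shows that this does not change $E_n$ for real sets. We write $|z|$ for the maximum norm, $|b|_1$ for the length of a multi-index, and $X_\delta$ for the union of the closed complex polydiscs of radius $\delta$ centered in $X$. The letters $c,C$ denote positive constants whose values may change.

**Definition 2.1.** A compact set $\Omega\subset\mathbb R^d$ is *star-shaped with respect to a ball* if there is a ball $\mathcal B\subset\Omega$ of positive radius such that $\Omega$ contains every segment from a point of $\mathcal B$ to a point of $\Omega$.

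Such a set contains a segment parallel to the diagonal, so $\tau(\Omega)>0$.

**Example 2.2.** Every convex body belongs to this class. It has parallel supporting hyperplanes at the ends of a longest chord in the direction of the diagonal. Hence it has a diagonally-determined translate, and $W_n=2$.

The upper bound uses star-shapedness only through the next lemma. Its proof uses the classical cutoffs of [9, §1.3].

**Lemma 2.3.** *If $\Omega$ is star-shaped with respect to a ball, then $\tau(\Omega_\delta)\le\tau(\Omega)\,e^{C\delta\log(1/\delta)}$ for all small $\delta>0$.*

*Proof.* Translate so that $\mathcal B\supset[-a,a]^d$, and put $s=2\delta\log(1+1/\delta)/a$. We may assume $s\le1/2$. Let $P\in\Pi_N^*$ and $J=\lceil\delta N\rceil$. Let $\lambda$ be the convolution of the uniform probability measures on
$$[-2\delta/(J+j),\,2\delta/(J+j)],\qquad j=1,\dots,N.$$
It is supported in $[-sa,sa]$. For $l\le N$, differentiating the first $l$ factors shows that $\lambda^{(l)}$ has total variation at most $l!\binom{J+l}{l}(2\delta)^{-l}$. The polynomial
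$$\tilde P(z)=(1-s)^{-N}\int P((1-s)z+u)\,d\lambda^{\otimes d}(u)$$
belongs to $\Pi_N^*$. For $z\in\Omega$ all the arguments of $P$ lie in $\Omega$, so
$$\frac{|\partial^b\tilde P(z)|}{b!}\le(1-s)^{-N}\|P\|_\Omega\prod_{i=1}^d\binom{J+b_i}{b_i}(2\delta)^{-b_i}.$$
Since $\sum_l\binom{J+l}l2^{-l}=2^{J+1}$, Taylor's formula gives
$$E_N(\Omega_\delta)\le2^{d(J+1)}(1-s)^{-N}E_N(\Omega).$$
Take $N$th roots and let $N\to\infty$. ∎

## 3. Polynomials from plurisubharmonic functions

We first recall two published estimates. Integrals with no indicated measure are Lebesgue integrals, and "psh" means plurisubharmonic.

**Theorem 3.1** (Ohsawa–Takegoshi [10]). *Let $D\subset\mathbb C^p$ be a bounded pseudoconvex domain and $Z$ a complex affine subspace. Every square-integrable holomorphic $f$ on $D\cap Z$ has a holomorphic extension $F$ with $\int_D|F|^2\le C\int_{D\cap Z}|f|^2$. The constant depends only on $p$ and a bound for the diameter of $D$.*

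**Theorem 3.2** (Berndtsson [2]; see [3] for this formulation). *Let $D$ be pseudoconvex, let $\varphi$ be smooth with $-e^{-\varphi}$ psh, and let $0<r<1$. Suppose that $f$ is a smooth $\bar\partial$-closed $(0,1)$-form with $i\bar f\wedge f\le H\,i\partial\bar\partial\varphi$, where $H\ge0$ is locally bounded. Then $\bar\partial u=f$ has a solution with*
$$\int_D|u|^2e^{r\varphi}\le\frac4{r(1-r)^2}\int_DHe^{r\varphi}.$$

For $\beta>0$, let $\mathcal L(\beta)$ be the class of continuous psh functions $U\ge0$ on $\mathbb C^d$ such that
$$U(z)\le\log(1+|z|)+O(1),\qquad \limsup_{|x|\to\infty}\,(U(x,0)-\log|x|)\ge-\log\beta.$$
The use of Theorem 3.1 to approximate psh functions is due to Demailly [5]. Theorem 3.2 supplies the factor $(\log n)^2/n$ in the following version.

**Lemma 3.3.** *Let $U\in\mathcal L(\beta)$, $R\ge1$ and $n\ge8$. There is $P\in\Pi_n^*$ with*
$$\int_{\{z\in\mathbb C^d:\,|z|<R\}}|P|^2\,\frac{e^{-2(n+d+1)U}}{1+nU}\le C\,\frac{(\log n)^2}{n}\,\beta^{2n},$$
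*where $C$ depends only on $d$ and $R$.*

*Proof.* The function $\hat U(w_0,w)=\log|w_0|+U(w/w_0)$ extends across $w_0=0$ to a logarithmically homogeneous psh function on $\mathbb C^{d+1}$. At $p=(0,1,0,\dots,0)$ it satisfies $\hat U(p)\ge-\log\beta$. The domain
$$D=\{\hat U<0,\ |w_0|<1,\ |w|<R\}$$
is balanced and pseudoconvex. It meets the line $\mathbb Cp$ in a disc of radius at most $\min(R,\beta)$. By Theorem 3.1, the function $w_1^n$ on this disc has an extension $F_1$ with $\int_D|F_1|^2\le C\beta^{2n}/n$.

Fix a smooth function $\chi(w_0)$ equal to $1$ for $|w_0|\le1/4$ and to $0$ for $|w_0|\ge1/2$. Apply Theorem 3.2 with
$$\varphi=-\log(1-|w_0|^2),\qquad f=F_1\bar\partial\chi/w_0,\qquad r=1-1/\log n.$$
We may take $H=C|F_1|^2$ for $|w_0|\le1/2$ and $H=0$ elsewhere. The solution $u$ is smooth. Hence $F=\chi F_1-w_0u$ is holomorphic, agrees with $F_1$ on $w_0=0$, and satisfies
$$\int_D|F|^2(1-|w_0|^2)^{-r}\le C(\log n)^2\beta^{2n}/n. \tag{3.1}$$
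Replacing $F$ by its homogeneous part of degree $n$ does not increase this integral, by circular symmetry. Then $F(p)=1$, so $P=F(1,\cdot)\in\Pi_n^*$.

Substitute $w=w_0z$ in (3.1). For $|z|<R$, keep only the annulus $e^{-U(z)-1/n}<|w_0|<e^{-U(z)}$, whose points give points of $D$. On it,
$$(1-|w_0|^2)^{-r}\ge \frac{cn}{1+nU(z)},$$
and the integral of $|w_0|^{2n+2d}$ is at least $cn^{-1}e^{-2(n+d+1)U(z)}$. The result follows. ∎

**Corollary 3.4.** *If $U\in\mathcal L(\beta)$ vanishes on a compact set $X$, then $\tau(X)\le\beta$.*

*Proof.* Given $\epsilon>0$, choose $\delta$ with $U\le\epsilon$ on $X_\delta$. Lemma 3.3 and the sub-mean value inequality on polydiscs of radius $\delta$ give $\tau(X)\le\beta e^\epsilon$. ∎

## 4. Sets with large Widom factors

**Theorem 4.1.** *Let $d\ge2$ and $\varepsilon>0$. There is a compact set $\Omega\subset\mathbb R^d$ with $C^1$ boundary, star-shaped with respect to a ball, such that $\operatorname{diag}(\Omega)=[-1,1]$, $\tau(\Omega)=1/2$, and*
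$$W_n(\Omega)\ge n^{d-1-\varepsilon}\quad\text{for infinitely many }n.$$
*The boundary can be taken $C^\infty$ if the last property is replaced by $\sup_nW_n(\Omega)=\infty$.*

Throughout this section, fix $k\ge6$ with $6(d-1)/k\le\varepsilon$. All constants may depend on $d$ and $k$. Put $m=k+4$ and
$$Q(x,y)=(1+y_1)^m\,T_m\Big(\frac{x}{1+y_1}\Big),\qquad\sigma(y)=\sum_{i=1}^{d-1}y_i^{k-1},\qquad I=[-2,2]^d.$$
The polynomial $Q$ is homogeneous of degree $m$ in $z-z_*$, where $z_*=(0,-1,0,\dots,0)$.

We shall perturb $\{|Q|\le1\}$ near a sequence of finite families of lines parallel to the diagonal. On each family, $Q$ is changed by a small multiple of $x^6\sigma(y)$, which has degree $m+1$. Section 4.1 shows that this forces large norms. The remaining work is to keep $\tau$ equal to $1/2$.

### 4.1. A lower bound on parallel lines

**Example 4.2.** Let $X=([-1,1]\times\{\pm1\})\cup([0,2]\times\{0\})$, and let $P=x^n+(a+by)x^{n-1}+\cdots$ with $n\ge2$. After centering each segment, the three restrictions of $P$ have second coefficients $a+b$, $a-b$ and $a+n$. One of these has modulus at least $n/2$. Taking the even or odd part of that restriction gives $E_n(X)\ge n2^{1-n}$, which is $n$ times the value for one segment.

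This is the effect familiar from Zolotarev's problem. The next lemma produces it once in each transverse variable. For a set $Y\subset(0,1/2)$ of $k$ points, $\gamma>0$ and an integer $N\ge2$, define
$$S(Y,\gamma,N)=\{(x,y)\in[-\tfrac32,\tfrac32]\times Y^{d-1}:\ |Q(x,y)+\gamma x^6\sigma(y)|\le1-1/N\}.$$

**Lemma 4.3.** *There are $c,\gamma_0>0$, depending on $Y$, such that*
$$E_{mN}(S(Y,\gamma,N))\ge c\,(\gamma N)^{d-1}\,2^{-mN}\qquad(0<\gamma\le\gamma_0,\ N\ge2).$$

*Proof.* Write $S=S(Y,\gamma,N)$ and $n=mN$. For $y\in Y^{d-1}$ put
$$f_y(x)=\frac{Q(x,y)+\gamma x^6\sigma(y)}{1-1/N}.$$
At $x=(1+y_1)\cos(j\pi/m)$, $0\le j\le m$, we have $Q=(-1)^j(1+y_1)^m$. Hence $(-1)^jf_y>1$ there if $\gamma_0$ is small. As $f_y$ has degree $m$, the full complex preimage $f_y^{-1}([-1,1])$ is the slice of $S$ over $y$.

Let $P\in\Pi_n^*$, and let $w(\zeta)=\zeta+\sqrt{\zeta^2-1}$, with $|w|>1$ off $[-1,1]$. By the maximum principle outside the slice,
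$$F_y(t)=P(1/t,y)\,w(f_y(1/t))^{-N}$$
is holomorphic and bounded by $\|P\|_S$ for $|t|<1/2$. Let $a(y)$ be its Taylor coefficient of order $(d-1)(k-2)$. Then $|a(y)|\le C\|P\|_S$.

Write $t^nP(1/t,y)=\hat P(t,ty)$ and $t^mQ(1/t,y)=\hat Q(t,ty)$, where $\hat P,\hat Q$ are polynomials with $\hat P(0)=1$ and $\hat Q(0)=2^{m-1}$. Since $m-6=k-2$, we have $F_y(t)=H(t,ty,t^{k-2}\sigma(y))$ for small $t$, where
$$H(t,u,\xi)=\hat P(t,u)\big(\phi+\sqrt{\phi^2-t^{2m}}\big)^{-N},\qquad\phi=\frac{\hat Q(t,u)+\gamma\xi}{1-1/N}.$$
The function $H$ is holomorphic near the origin. In terms of its Taylor coefficients,
$$a(y)=\sum_{j+|b|_1+l(k-2)=(d-1)(k-2)}H_{j,b,l}\;y^b\sigma(y)^l.$$

Let $\Delta$ be the tensor product, over $y_1,\dots,y_{d-1}$, of the divided differences with nodes $Y$. It annihilates every monomial in which some variable has exponent below $k-1$, and it maps $\prod_iy_i^{k-1}$ to $1$.

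Suppose $l<d-1$. Each monomial of $\sigma^l$ omits at least $d-1-l$ variables. Thus $\Delta(y^b\sigma^l)\ne0$ would require $|b|_1\ge(d-1-l)(k-1)$, whereas in the sum $|b|_1\le(d-1-l)(k-2)$. Only $l=d-1$ contributes, and
$$\Delta a=(d-1)!\,H_{0,0,d-1}.$$
Finally, $H(0,0,\xi)=(1-1/N)^N(2^m+2\gamma\xi)^{-N}$. Therefore
$$C\|P\|_S\ge|\Delta a|\ge\tfrac14\,2^{-n}(2^{1-m}\gamma N)^{d-1}.\qquad∎$$

### 4.2. Fields of convex sets

To apply Corollary 3.4 we need to glue psh functions while keeping them zero on a real set. We do this by gluing convex sets. Substitute $z_i=3\cos\theta_i$ with $\theta\in\mathbb C^d$.

**Definition 4.4.** A *field* on an open subset of $\mathbb C^d$ assigns to each $z$ a compact convex set $K(z)\subset\mathbb C$ which, locally in $\theta$, is the convex hull of the values of finitely many real trigonometric polynomials.

This is a local property. It is preserved by Minkowski sums, by convex hulls of finite unions, and by multiplication by real polynomials in $z$. Fields are continuous, because $\theta\mapsto z$ is open, and their values on $I$ are real intervals.

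The function $g=\log|w|$, extended by zero on $[-1,1]$, is subharmonic and has convex sublevel sets. For a field $K$ on $\mathbb C^d$, put
$$U_K(z)=\frac1m\max_{\lambda\in K(z)}g(\lambda).$$
Locally in $\theta$, this is a finite maximum of psh functions. So $U_K$ is continuous and psh off the hyperplanes $z_i=\pm3$, and hence psh everywhere. It vanishes wherever $K\subset[-1,1]$.

We next introduce a way to compare fields. Put $v(z)=\max_i|\operatorname{Im}\theta_i|$, so that $e^v$ is comparable to $1+|z|$. For $\lambda\in\mathbb C$ define
$$\|\lambda\|=|\lambda|+\frac{|\operatorname{Im}\lambda|}{\tanh v(z)},\qquad B=\{\lambda:\|\lambda\|\le1\}.$$
Both depend on $z$. When $v=0$, we set $\|\lambda\|=|\lambda|$ for real $\lambda$ and $\|\lambda\|=\infty$ otherwise. Direct calculation gives
$$\|\lambda\lambda'\|\le\|\lambda\|\,\|\lambda'\|,\qquad\|\lambda^2\|\le2|\lambda|\,\|\lambda\|,\qquad\|1/\lambda\|=\|\lambda\|/|\lambda|^2. \tag{4.1}$$
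From $|z_i|\le3\cosh v$ and $|\operatorname{Im}z_i|\le3\sinh v$ we obtain
$$\|z_i\|\le6e^v,\qquad\text{and}\qquad\|z_i\|\le5\ \text{ if }|z_i|\le1. \tag{4.2}$$

Our basic fields are
$$D_l=\operatorname{conv}\{\pm\cos l\theta_i,\ \pm\sin l\theta_i:\ 1\le i\le d\},\qquad1\le l\le m.$$
The numbers $\cos l\theta_i$ and $\sin l\theta_i$ are conjugate semi-diameters of the ellipse $\{\cos(l\theta_i+t):t\in\mathbb R\}$. Thus $D_l$ lies in the filled ellipse with semi-axes $\cosh lv$ and $\sinh lv$, and contains that ellipse scaled by $1/2$. Consequently
$$c\,e^{lv}B\subset D_l\subset C\,e^{lv}B. \tag{4.3}$$

Finally, define a neighborhood of the diagonal line and its outer shell by
$$V_s=\{|y|<se^v\},\qquad\Sigma_s=\{se^v/2<|y|<se^v\}.$$
We set $V_\infty=\mathbb C^d$ and $\Sigma_\infty=\emptyset$.

The next lemma says that, on suitable lines, a field with growth of order $m$ can imitate $\gamma x^6\sigma(y)$ with an error much smaller than $\gamma$.

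**Lemma 4.5.** *Let $0<r\le1/4$. There are a $k$-point set $Y\subset(r/2,2r)$ and constants $c_0,C_0>0$ with the following property. For every $\eta\in(0,1]$, with $\gamma=c_0\eta^{5/k}$, there is a field $M$ on $\mathbb C^d$ such that:*

*(a) $M\subset C_0e^{mv}B$, and the endpoints of $M$ are $C_0$-Lipschitz on $I$;*

*(b) $M(x,0)=\{0\}$, and for every sufficiently small $s>0$ there is $c_1>0$ with $M\supset c_1e^{mv}B$ on $\Sigma_s$;*

*(c) $M\subset\gamma x^6\sigma(y)+[-d\eta,d\eta]$ at all points of $I$ with $y\in Y^{d-1}$.*

*In (b), the range of $s$ and the constant $c_1$ may depend on $\eta$.*

*Proof.* By (4.1) and (4.3), there is $\epsilon_0>0$ such that $\|\lambda\|\le\epsilon_0$ implies $\lambda D_l\subset\frac12D_l$ for all $l$. Fix $i$, write $u=y_i$, and put $\omega=\Lambda(u-r)^2$. By (4.1) and (4.2), we can choose first $\Lambda$ large and then $\ell\in(0,r/8)$ small, independently of $i$, so that
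$$\|1/\omega\|\le\epsilon_0\ \text{ if }r/4\le|u-r|\le r/2,\qquad\|\omega\|\le\epsilon_0\ \text{ if }|u-r|\le2\ell.$$
Let $Y$ consist of $k$ real points within $\ell/2$ of $r$, and let $q$ be the monic polynomial with these zeros. Put
$$G=q(u)D_1+\eta D_{k+1},\qquad p=\gamma x^6u^{k-2}.$$

On the annulus $\ell\le|u-r|\le r/2$ we have $\|1/q(u)\|\le C$, so
$$G\supset c\,(e^v+\eta e^{(k+1)v})B\supset c\,\eta^{5/k}e^{6v}B.$$
Here we used $1+t\ge t^{5/k}$ with $t=\eta e^{kv}$. Also $\|p\|\le C\gamma e^{6v}$ whenever $|u|\le1$. If $c_0$ is small, it follows that $\pm p\in\frac12G$ on the annulus, and hence
$$\tfrac12G\subset p+G\subset\tfrac32G$$
there. Our choice of $\omega$ now gives
$$\omega G\subset\tfrac12G\subset p+G\quad\text{if }\ell<|u-r|<2\ell,$$
$$p+G\subset2G\subset\omega G\quad\text{if }r/4<|u-r|<r/2.$$
The following formulas therefore agree on their overlaps, and define a field:
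$$M_i=\begin{cases}p+G,&|u-r|<2\ell,\\ \operatorname{conv}\big((p+G)\cup\omega G\big),&\ell<|u-r|<r/2,\\ \omega G,&|u-r|>r/4.\end{cases}$$
We set $M=\sum_{i=1}^{d-1}y_i(M_i+\eta D_{m-1})$.

For (a), note that $u\omega G\subset Ce^{(k+4)v}B$ everywhere, while $p+G$ is used only for $|u|\le1$. On $I$, the endpoints of $M$ are locally minima and maxima of trigonometric polynomials whose degrees and coefficients are bounded independently of $\eta$. Since $\arccos(z_i/3)$ is smooth on $I$, they are uniformly Lipschitz.

For (b), clearly $M(x,0)=\{0\}$. We claim that $0\in M_i$ on $V_s$ when $s$ is small. This is immediate if $|u-r|>r/4$. Otherwise $e^v>r/(2s)$, and since $k+1>6$ we have $-p\in\eta D_{k+1}\subset G$ for small $s$. This proves the claim, and so $M\supset\eta y_iD_{m-1}$ on $V_s$ for every $i$. At a point of $\Sigma_s$, some $i$ has $|y_i|>se^v/2$, so that $\|1/y_i\|\le24s^{-2}e^{-v}$. Now (4.3) gives (b).

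For (c), use that $q$ vanishes on $Y$, that $Y\subset(0,1/2)$, and that $D_l\subset[-1,1]$ on $I$. ∎

### 4.3. Construction of the sets

For real continuous functions $\alpha,\psi$ on $I$, put
$$X(\alpha,\psi)=\{z\in I:|Q+\alpha|+\psi\le1\}.$$

**Definition 4.6.** A *stage* is a quadruple $(K,s,\alpha,\psi)$ with $0<s\le\infty$ such that:

- (S1) $K$ is a field on $\mathbb C^d$, with $K\subset Ce^{mv}B$ everywhere and $K\supset Q+ce^{mv}B$ on $\Sigma_s$, for some $c,C>0$;
- (S2) $\alpha,\psi\in C^\infty(I)$, $\psi\ge0$, $\alpha=0$ for $|y|<s$, and $\psi=0$ near $\{y=0\}$;
- (S3) $K\subset(-1,1)$ on $X(\alpha,\psi)$.

For example, $(\{0\},\infty,0,0)$ is a stage. By compactness, (S3) persists under uniformly small changes of $\alpha$ and $\psi$.

**Proposition 4.7.** *Given a stage $(K,s,\alpha,\psi)$, a number $\epsilon>0$ and an integer $\nu\ge1$, there are a stage $(K',s',\alpha',\psi')$, an integer $n\ge\nu$ and a compact set $S\subset[-\frac32,\frac32]^d$ such that*
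$$U_{K'}\in\mathcal L(\tfrac12+\epsilon),\qquad|Q+\alpha'|+\psi'<1\ \text{ on }S.$$
*In addition, either one of the following can be arranged:*

*(A) $\alpha'-\alpha$ and $\psi'-\psi$ have $C^1$ norm at most $\epsilon$, and $2^nE_n(S)\ge n^{(d-1)(1-6/k)}$;*

*(B) $\alpha'-\alpha$ and $\psi'-\psi$ have $C^\nu$ norm at most $\epsilon$, and $2^nE_n(S)\ge\nu$.*

*Proof.* Choose $r\le1/4$ such that $\alpha=\psi=0$ for $|y|\le2r$, and apply Lemma 4.5 with a parameter $\eta$. Choose $s'<\min(s,r/2)$ and $c_1$ as in part (b) of that lemma. Then choose $b\in(0,1]$ with $b\|Q\|\le c_1e^{mv}/4$ everywhere.

Fix a smooth function $\chi$ that vanishes on $[-r/2,r/2]$ and equals $1$ on $Y$. On $I$, put
$$\alpha_1=\gamma x^6\sum_i\chi(y_i)y_i^{k-1},\qquad\psi_0=\max_{\lambda\in M}|\lambda-\alpha_1|.$$
The function $\psi_0$ is Lipschitz uniformly in $\eta$. It vanishes on $y=0$ and is at most $d\eta$ when $y\in Y^{d-1}$. Mollifying a nonnegative Lipschitz extension of $\max(0,\psi_0-b/2)$ gives a smooth function $\psi_1$ that vanishes near $y=0$ and satisfies
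$$\max(0,\psi_0-b)\le\psi_1\le\psi_0.$$
The $C^1$ norms of $\alpha_1$ and $\psi_1$ are bounded independently of $\eta$.

For $0<h\le1/2$ define
$$\alpha'=\alpha+h\alpha_1,\qquad\psi'=\psi+h\psi_1,\qquad K^\sharp=(1-hb)(Q+hM).$$
Until the last paragraph, all smallness conditions on $h$ are independent of $\eta$.

By Lemma 4.5(a), $K^\sharp\subset Q+Che^{mv}B$. So $K^\sharp\subset K$ on $\Sigma_s$ for small $h$, and
$$K'=\begin{cases}\operatorname{conv}(K\cup K^\sharp)&\text{on }V_s,\\K&\text{where }|y|>se^v/2\end{cases}$$
is a field. On $\Sigma_{s'}$, the choice of $b$ gives
$$K'\supset Q-hbQ+\tfrac12hc_1e^{mv}B\supset Q+\tfrac14hc_1e^{mv}B.$$
Thus (S1) holds, and (S2) is clear. Since $K'(x,0)$ contains $(1-hb)T_m(x)$ and $g(\zeta)=\log|2\zeta|+o(1)$ at infinity, we have $U_{K'}\in\mathcal L(\frac12(1-h)^{-1/m})$. This class lies in $\mathcal L(\frac12+\epsilon)$ for small $h$.

To check (S3), let $z\in X(\alpha',\psi')$. For small $h$ we have $K(z)\subset(-1,1)$. If also $z\in V_s$, then $\alpha(z)=0$, because $v=0$ on $I$. Hence $|Q+h\alpha_1|+h\psi_1\le1$ at $z$. Every element of $K^\sharp(z)$ then has modulus at most $(1-hb)(1+hb)<1$.

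Now put $N=\lfloor1/(2dh\eta)\rfloor$, $n=mN$ and $S=S(Y,h\gamma,N)$. For small $h$ we have $N\ge2$ and $h\gamma\le\gamma_0$. On $S$,
$$|Q+\alpha'|+\psi'\le1-1/N+dh\eta<1.$$
Lemma 4.3 gives
$$2^nE_n(S)\ge c\,(h\gamma N)^{d-1}\ge c'\,\eta^{-(d-1)(1-5/k)},$$
with $c'$ independent of $h$ and $\eta$.

For (A), fix a small $h$ and then take $\eta$ small, noting that $n$ is comparable to $1/\eta$. For (B), fix a small $\eta$ and then take $h$ small. ∎

*Proof of Theorem 4.1.* Start from $(\{0\},\infty,0,0)$ and apply Proposition 4.7 for $\nu=1,2,\dots$, with tolerances $\epsilon_\nu$. Use (A) throughout for the first assertion and (B) throughout for the second. This produces fields $K_\nu$, sets $S_\nu$ and degrees $n_\nu\to\infty$.

If the $\epsilon_\nu$ decrease fast enough, the functions of the stages converge in $C^1$, respectively $C^\infty$, to limits $\alpha$ and $\psi\ge0$ whose $C^1$ norms are as small as we wish. The strict inequalities of each stage persist under small perturbations. We can therefore also ensure that, with $X=X(\alpha,\psi)$,
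$$S_\nu\subset X\qquad\text{and}\qquad K_\nu\subset(-1,1)\ \text{ on }X\qquad\text{for all }\nu.$$
Corollary 3.4 gives $\tau(X)\le\frac12+\epsilon_\nu$ for all $\nu$, so $\tau(X)\le1/2$.

It remains to round off the corners at $\partial I$. Take a smooth convex function $\Psi\ge0$ that vanishes on $[-\frac32,\frac32]^d$ and is at least $2$ on $\partial I$. Define
$$\Phi=(Q+\alpha)^2+2\psi-\psi^2+\Psi,\qquad\Omega=\{z\in I:\Phi\le1\}.$$
As $0\le\psi<1$, we have $X\cap[-\frac32,\frac32]^d\subset\Omega\subset X$. Since $\alpha=\psi=0$ on $y=0$, the diagonal of $\Omega$ is $[-1,1]$. It follows that $\tau(\Omega)=1/2$. Moreover $S_\nu\subset\Omega$, so
$$W_{n_\nu}(\Omega)\ge2^{n_\nu}E_{n_\nu}(S_\nu),$$
which gives the required growth.

Finally, put $\Phi_0=Q^2+\Psi$. Then $\Phi_0(z_*)=0$, and Euler's identity and convexity give $\langle z-z_*,\nabla\Phi_0(z)\rangle\ge\Phi_0(z)$. The function $\Phi$ is $C^1$-close to $\Phi_0$. Hence, for all $z'$ in a small ball about $z_*$, we have $\Phi(z')<1$ and
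$$\langle z-z',\nabla\Phi(z)\rangle>0\qquad\text{whenever }z\in I,\ \Phi(z)\ge1.$$
Every ray from $z'$ therefore crosses $\{\Phi=1\}$ exactly once, transversally and in the interior of $I$. So $\Omega$ is star-shaped with respect to that ball, and its boundary is as smooth as $\Phi$. ∎

## 5. The dual framework and the upper bound

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^d$ be compact and star-shaped with respect to a ball. There is a constant $C=C(\Omega)$ such that*
$$W_n(\Omega)\le C\,n^{d-1}(\log n)^{2d+3}\qquad(n\ge2).$$

In this section $n$ is large, constants depend only on $\Omega$, and
$$\tau=\tau(\Omega),\qquad L=\log n,\qquad\delta=1/(nL).$$

### 5.1. The dual problem

By strong duality [6, Theorem 4.1 and Corollary 4.5], there is a signed measure on $\Omega$ of total variation $1$ that integrates every real $P\in\Pi_n^*$ to $E_n(\Omega)$. Its variation $\mu$ is a probability measure, and
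$$E_n(\Omega)^2\le\int|P|^2\,d\mu\qquad\text{for all }P\in\Pi_n^*. \tag{5.1}$$
Lemma 3.3 controls this integral well where $\mu$ is spread out. We treat separately the few places where $\mu$ is concentrated.

### 5.2. Polynomials that are small near prescribed points

The next lemma handles almost $n$ points at negligible cost. Its proof is a pigeonhole argument of Thue–Siegel type.

**Lemma 5.2.** *Let $A\subset\Omega$ have at most $n/L^{2d+2}$ points. There are $j\ge1$ and $F\in\Pi_j^*$ such that*
$$|F|^{1/j}\le\tau e^{C_1/n}\ \text{ on }\Omega_\delta,\qquad|F|^{1/j}\le\tau e^{(C_1-L)/n}\ \text{ on }A_\delta,$$
*where $C_1$ depends only on $\Omega$.*

*Proof.* By Lemma 2.3, $\tau(\Omega_{4\delta})<\rho$ for some $\rho=\tau e^{C/n}$. Let $\kappa$ be an integer that is large in terms of $n$, and put
$$N=\lceil\kappa nL\rceil,\qquad p=\lceil4\kappa L^2\rceil.$$
For $N<j\le2N$, choose $P_j\in\Pi_j^*$ with $\|P_j\|_{\Omega_{4\delta}}\le\rho^j$. Consider the polynomials
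$$G=\sum_{N<j\le2N}\ \sum_{b\in\{0,\dots,\kappa-1\}^{d-1}}a_{j,b}\,\rho^{-j}P_j(z)\,y^b$$
with integers $|a_{j,b}|\le2^\kappa$. They satisfy $\|G\|_{\Omega_{4\delta}}\le e^{C\kappa}\le2^p$. By Cauchy's inequality, the same bounds hold for the scaled Taylor coefficients
$$(4\delta)^{|\xi|_1}\,\partial^\xi G(z)/\xi!,\qquad z\in A.$$

Cut the disc of radius $2^p$ into at most $2^{5p}$ pieces of diameter at most $2^{-p}$. For each $G$, record the piece containing each coefficient with $z\in A$ and $\xi\in\{0,\dots,p-1\}^d$. The base-$2$ logarithm of the number of possible records is at most
$$5p^{d+1}\,\#A\le5^{d+2}n\kappa^{d+1}<N\kappa^d,$$
since $n$ is large. There are $2^{N\kappa^d}$ choices with $0\le a_{j,b}<2^\kappa$, so two of them have the same record. Let $G$ now be their difference. Its integers $a_{j,b}$ are not all zero, and its recorded coefficients have modulus at most $2^{-p}$. Summing the Taylor series gives
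$$\|G\|_{\Omega_{2\delta}}\le e^{C\kappa},\qquad\|G\|_{A_{2\delta}}\le e^{C\kappa}2^{-p}.$$

Among the pairs with $a_{j,b}\ne0$, consider those for which $j+|b|_1$ is largest, and take one of these with $|b|_1$ smallest. A term $P_{j'}y^{b'}$ occurring in $G$ can contain $x^jy^b$ only if $j'+|b'|_1=j+|b|_1$ and $b'\le b$ entrywise. This forces $(j',b')=(j,b)$. Since $\deg G\le j+|b|_1$, it follows that
$$F=\frac{\rho^j}{b!\,a_{j,b}}\,\partial_y^bG\in\Pi_j^*.$$
As $|a_{j,b}|\ge1$, Cauchy's inequality gives
$$|F|\le\rho^j\delta^{-d\kappa}e^{C\kappa}\le\rho^je^{C\kappa L}\le\tau^je^{C_1j/n}\quad\text{on }\Omega_\delta.$$
On $A_\delta$ there is the additional factor $2^{-p}\le e^{-2NL/n}\le e^{-jL/n}$. ∎

### 5.3. Proof of Theorem 5.1

Partition $\mathbb R^d$ into half-open cubes of side $\delta/2$. Call a cube *heavy* if its $\mu$-measure exceeds $L^{2d+2}/n$, and let $A$ consist of one point of $\Omega$ from each heavy cube. Take $F$ and $j$ from Lemma 5.2, and put
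$$\beta=\tau e^{(C_1-L)/n},\qquad U=\max\Big(0,\ \frac1j\log|F|-\log\beta\Big).$$
Then $U\in\mathcal L(\beta)$ and $\beta^{2n}\le C\tau^{2n}/n^2$. Also $U\le L/n$ on $\Omega_\delta$, and $U=0$ on $A_\delta$. The weight
$$\Theta=\frac{e^{-2(n+d+1)U}}{1+nU}$$
therefore equals $1$ on $A_\delta$ and is at least $c/(n^2L)$ on $\Omega_\delta$.

Let $\mu_\delta(z)$ be the $\mu$-measure of the polydisc of radius $\delta/2$ about $z$. It is at most $1$ and vanishes outside $\Omega_\delta$. If $z\notin A_\delta$, this polydisc meets at most $3^d$ cubes, none of them heavy, so $\mu_\delta(z)\le3^dL^{2d+2}/n$. In all cases,
$$\mu_\delta\le CnL^{2d+3}\,\Theta.$$

Let $P$ be given by Lemma 3.3, with a fixed $R$ such that $\Omega_1\subset\{|z|<R\}$. By (5.1), the sub-mean value inequality and Fubini's theorem,
$$
\begin{aligned}
E_n(\Omega)^2&\le C\delta^{-2d}\int_{\Omega_\delta}|P|^2\mu_\delta\\
&\le C\,(nL)^{2d}\cdot nL^{2d+3}\cdot\frac{L^2}{n}\cdot\frac{\tau^{2n}}{n^2}
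=C\,n^{2d-2}L^{4d+5}\,\tau^{2n}.
\end{aligned}
$$
This proves the theorem for large $n$. The remaining degrees are absorbed into $C$. ∎

## 6. Conclusion and discussion

Together, Theorems 4.1 and 5.1 show that for $d\ge2$
$$\sup_\Omega\ \limsup_{n\to\infty}\frac{\log W_n(\Omega)}{\log n}=d-1,$$
where $\Omega$ runs over the compact subsets of $\mathbb R^d$ that are star-shaped with respect to a ball. The supremum is unchanged if we also require a $C^1$ boundary, the diagonal $[-1,1]$, and the exponential rate predicted by (1.1).

Our lower bound holds along a subsequence, and the set depends on $\varepsilon$. We do not know whether the supremum is attained, or whether any logarithm is needed in Theorem 5.1.

The role of smoothness is also open. For $C^\infty$ boundaries we obtain unbounded Widom factors but no rate. Since the construction uses infinitely many perturbations, it is natural to ask whether the Widom factors are bounded when $\Omega$ is both star-shaped with respect to a ball and semi-algebraic, as the sets in [6, Section 5] are.
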